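\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Mean-Field Convergence of Random Neural Networks at Arbitrarily Long Times with Application to the Absence of a Glassy Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamical Mean-Field Theory (DMFT) is the standard description of the steady state of the noisy Sompolinsky--Crisanti--Sommers network. Away from weak coupling, its known proofs need a bounded time interval and an initial state independent of the couplings. We remove both restrictions. Take i.i.d.\ Gaussian couplings of any strength, any bounded Lipschitz activation, any positive noise level and any initial state of bounded mean square. We prove that the empirical law of the $N$ neurons at any time $t_N\to\infty$ approaches the set of DMFT solutions. This includes the invariant measure. For odd activations, the network forgets its initial state in a time that does not grow with $N$, so it has no frozen phase and no aging. For the discrete-time $\tanh$ network we identify the limit explicitly at every gain. The proof treats the network as an inexact Langevin dynamics and uses a change of measure resembling that of Yang and Wibisono.
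\end{abstract}

\section{Introduction}

The random network of Sompolinsky, Crisanti and Sommers~\cite{SCS88} is a basic model of high-dimensional chaos and of recurrent neural circuits. With noise~\cite{SGH18}, it reads
\begin{equation}\label{eq:net}
dX_t=\big(-X_t+J\phi(X_t)\big)\,dt+\sqrt2\,dB_t,\qquad X_t\in\R^N,
\end{equation}
where $J$ has independent Gaussian entries and $\phi$ acts coordinatewise. The physics literature makes two predictions about such systems at long times. First, the steady state obeys DMFT: a typical neuron is a Gaussian process with a self-consistent covariance~\cite{SCS88,MSS92,SGH18}. Second, asymmetric couplings and noise together destroy spin-glass freezing, however strong the couplings are~\cite{HGS86,CS87}.

Both predictions are derived by sending $N\to\infty$ before $t\to\infty$, whereas the steady state is defined by the opposite order. After a long time the state depends on $J$, and it could have fallen into a rare attractor that the first order of limits never sees. Since the dynamics is not reversible, there is no Gibbs formula with which to exclude this. In this paper we exclude it at every coupling strength.

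\subsection{Related work}

Ben Arous and Guionnet~\cite{BG95} gave the first large deviation analysis of Langevin dynamics with asymmetric Gaussian couplings. Their method was carried over to neural networks in discrete time~\cite{MS02} and continuous time~\cite{CT13}, and universality in the couplings was proved in~\cite{DLZ21}. These are the results closest to ours. They fix the time horizon and start independently of $J$. When the drift is contractive, they extend to all times by a synchronous coupling.

Initial states that depend on the disorder have been treated for spherical spin glasses, either for particular initial laws~\cite{DS20} or through differential inequalities~\cite{BGJ20}. Those models are reversible and can age~\cite{BDG01}. Another line of work counts the equilibria of non-gradient random systems~\cite{WT13,BFK21}, and finds regimes with exponentially many equilibria but no stable ones. Such counts do not address cycles or more complicated attractors. We know of no earlier proof of either prediction for~\eqref{eq:net} at strong coupling.

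A related argument appears in sampling. Yang and Wibisono~\cite{YW22} study Langevin dynamics with an inexact score. They bound a Moment Generating Function (MGF) under the target and transfer the bound to the unknown law of the process by a change of measure. The price is a divergence that stays bounded for all time, a property they call \emph{stability}. The necessity of their MGF assumption is examined in~\cite{CCSW26,GTYZ26}.

\subsection{Contributions}

Our argument resembles this scheme, with the random interaction in the role of the score error. Table~\ref{tab} compares the outcome with earlier results.
\begin{enumerate}
\item We prove that the DMFT equation holds at all diverging times and from all initial states of bounded mean square (Theorem~\ref{thm:dmft}), hence in the steady state (Corollary~\ref{cor:ss}).
\item For odd activations, we prove that the activity decorrelates from every given pattern in a time independent of $N$ (Theorem~\ref{thm:mem}). The pattern and the initial state may both be chosen with knowledge of $J$.
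\item For the discrete-time network, we identify the limit at every gain (Theorem~\ref{thm:disc}).
\end{enumerate}
In continuous time at strong coupling, we do not prove that the deterministic DMFT equation has only one solution. Theorem~\ref{thm:dmft} therefore asserts convergence to its solution set. Theorems~\ref{thm:mem} and~\ref{thm:disc} need no such qualification.

\begin{table}[h]
\caption{Validity of DMFT for networks with i.i.d.\ couplings}\label{tab}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Time & Initial state & Coupling & Reference\\ \hline
bounded & independent of $J$ & any & \cite{BG95,MS02,CT13,DLZ21}\\
diverging & may depend on $J$ & contractive & synchronous coupling\\
diverging & may depend on $J$ & any & Theorems~\ref{thm:dmft} and~\ref{thm:disc}\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Problem setting}

\subsection{Notations and definitions}

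For $x,y\in\R^N$ let $\ip{x}{y}_N=\frac1N\sum_ix_iy_i$ and $|x|_N^2=\ip{x}{x}_N$. We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''. Following~\cite{YW22}, $H_\nu(\rho)$ is the KL divergence of $\rho$ from $\nu$, and $R_{2,\nu}(\rho)=\log\int(d\rho/d\nu)^2d\nu$. We use the Donsker--Varadhan formula
\[
H_\nu(\rho)=\sup_\psi\Big\{\int\psi\,d\rho-\log\int e^\psi d\nu\Big\}.
\]
On $\R^n$ the supremum may be restricted to a fixed countable family of bounded Lipschitz functions. In particular, $H_\nu(\rho)$ is jointly lower semicontinuous under weak convergence.

Products and powers of kernels $A(t,u)$ are pointwise, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. Let $G$ be a standard Gaussian variable, and set
\[
M_v(x)=\E\,\phi(x+\sqrt v\,G),\qquad O(t,u)=e^{-|t-u|},\qquad (Km)_t=\int_{-\infty}^te^{-(t-r)}m_r\,dr,
\]
\[
(\cK Q)(t,u)=\int_{-\infty}^t\int_{-\infty}^ue^{-(t-r)-(u-r')}Q(r,r')\,dr'dr .
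\]

\begin{definition}[DMFT solution]
A DMFT solution is a centered Gaussian process $(\xi_t)_{t\in\R}$ whose covariance $V$ is continuous and satisfies
\begin{equation}\label{eq:dmft}
V=O+\cK Q,\qquad Q(t,u)=\E\,\phi(\xi_t)\phi(\xi_u).
\end{equation}
\end{definition}
If $V(t,u)=c(t-u)$, then~\eqref{eq:dmft} gives $c''=c-Q$ away from $0$ and $c'(0+)=-1$. This is the equation studied in~\cite{SGH18}.

\subsection{Assumptions}

\begin{assumption}[Couplings]\label{as:J}
The entries of $J\in\R^{N\times N}$ are i.i.d.\ $\N(0,1/N)$.
\end{assumption}
\begin{assumption}[Activation]\label{as:phi}
The function $\phi\colon\R\to\R$ is $\ell$-Lipschitz and $|\phi|\le b$.
\end{assumption}
\begin{assumption}[Initial state]\label{as:init}
The pair $(J,X_0)$ is independent of the driving noise, and $|X_0|_N\le R$ w.h.p.\ for some constant $R$.
\end{assumption}
The constants $b,\ell,R$ are arbitrary, and $X_0$ may depend on $J$ in any way. The usual network with gain $g$ and noise amplitude $\sigma>0$ corresponds, after rescaling, to $\phi(x)=(g/\sigma)\tanh(\sigma x)$. We use throughout that the operator norm satisfies $\|J\|\le3$ w.h.p.

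\subsection{The network as an inexact Langevin dynamics}

Equation~\eqref{eq:net} is the inexact Langevin dynamics for the target $\gamma=\N(0,I_N)$ with score error $J\phi(x)$. When $\|J\|\le3$, the MGF error of~\cite{YW22} is at most $9b^2N$. Their Theorem~1 then bounds the law $\rho_t$ of $X_t$ given $J$:
\[
H_\gamma(\rho_t)\le e^{-t/2}H_\gamma(\rho_0)+18b^2N .
\]
So the state holds only $O(N)$ nats of information about the $N^2$ couplings, however long the network has run. A similar bound drives the proof.

It is a local R\'enyi bound. Suppose $dA_t=(-A_t+e_t)\,dt+\sqrt2\,dB_t$, with $A_0$ deterministic, $e$ adapted and $|e_t|_N\le3b$. By Girsanov's theorem, the likelihood ratio on $[0,\delta]$ against the case $e=0$ has second moment at most $\exp(\frac92b^2\delta N)$. Hence
\begin{equation}\label{eq:gir}
R_{2,\nu}\big(\Law(A_\delta)\big)\le5b^2\delta N,\qquad \nu=\N\big(e^{-\delta}A_0,(1-e^{-2\delta})I_N\big).
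\end{equation}
Variation of constants also shows that w.h.p., uniformly in the choice of $t$,
\begin{equation}\label{eq:size}
|A_t-e^{-t}A_0|_N\le3b+2 .
\end{equation}

\section{Main results}

\subsection{Convergence to DMFT at long times}

Fix lags $\tau_1,\dots,\tau_q\ge0$. Let
\[
\mu^N_t=\frac1N\sum_{i=1}^N\delta_{(X_{t+\tau_1,i},\dots,X_{t+\tau_q,i})},
\]
and let $\mathcal A$ be the set of laws of $(\xi_{\tau_1},\dots,\xi_{\tau_q})$ as $\xi$ ranges over DMFT solutions. Let $d$ be the bounded Lipschitz distance.

\begin{theorem}[DMFT at all diverging times]\label{thm:dmft}
Under Assumptions~\ref{as:J}--\ref{as:init}, for every sequence $t_N\to\infty$,
\[
d\big(\mu^N_{t_N},\mathcal A\big)\to0\quad\text{in probability.}
\]
\end{theorem}
The times $t_N$ may grow arbitrarily slowly or arbitrarily fast. We outline the argument here. The complete proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch of Theorem~\ref{thm:dmft}]
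The main tool is a change of measure whose cost does not depend on how many times $J$ is used. Functions below act row by row.

\begin{lemma}[Stable change of measure]\label{lem:com}
Let $\varepsilon>0$ and $\kappa\ge0$. Let $a,U$ be random vectors in $\R^N$ such that $|U|_N$ is bounded w.h.p.\ and, on $\{\|J\|\le3\}$,
\[
R_{2,\N(a,\varepsilon^2I_N)}\big(\Law(U\mid J,a)\big)\le\kappa N .
\]
Let $z$ be independent of $(J,a,U)$, with $N$ i.i.d.\ rows of a fixed finite-dimensional law $\lambda$. Given bounded Lipschitz functions $F_1,\dots,F_n$, define
\[
f^j=F_j(U,z,y^1,\dots,y^{j-1}),\qquad y^j=Jf^j,\qquad Q^N=\big(\ip{f^j}{f^k}_N\big)_{j,k\le n}.
\]
Write $y_i=(y^1_i,\dots,y^n_i)$. Then for all bounded Lipschitz $\psi,L$ and all $\eta>0$, w.h.p.
\begin{equation}\label{eq:com}
\frac1N\sum_i\psi(z_i,y_i)-\log\int e^\psi\,d\big(\lambda\otimes\N(0,Q^N)\big)
\le\kappa+\frac{|U-L(y)|_N^2-|U-a|_N^2}{2\varepsilon^2}+\eta .
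\end{equation}
\end{lemma}

We first take $L=0$. In the limit $N\to\infty$, the entire input history of a neuron is then within finite KL divergence of a Gaussian law. From this we deduce that a neuron has the law of $\bar x+\zeta$. Here $\bar x$ is the part remembered from the remote past, and $\zeta$ is an independent Gaussian process. Any failure of DMFT is carried by $\bar x$.

The next lemma implies that $\bar x$ cannot keep moving into new directions.

\begin{lemma}[Rigidity]\label{lem:rig}
Let $(y_t)_{t\in\R}$ be a real process, continuous in $L^2$. Let $0\preceq W\preceq V$ be continuous kernels. For $A\in\{0,W,V\}$ put
\[
\Psi_A(t,u)=\E\,\phi(y_t+\xi_t)\phi(y_u+\xi'_u),
\]
where $\xi,\xi'$ are centered, jointly Gaussian and independent of $y$, with covariances $V$ and cross-covariance $A$. If
\[
V=O+\cK(\Psi_V-\Psi_0)\quad\text{and}\quad W=\cK(\Psi_W-\Psi_0),
\]
then $W=0$.
\end{lemma}

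Thus $\bar x$ returns close to some of its earlier values. At one such earlier time we perturb $\bar x$ by a short burst of noise. The effect of the burst dies out, because the effects of disjoint bursts are orthogonal and their squared norms have a bounded sum. The unperturbed starting point can therefore be read off from later inputs.

We now apply Lemma~\ref{lem:com} again, with $L$ performing this readout. The two quadratic terms in~\eqref{eq:com} nearly cancel, and $\kappa$ is small by~\eqref{eq:gir}. So the KL divergence is zero, and $\bar x$ is Gaussian with the self-consistent covariance.
\end{proof}

For each $J$, the elliptic diffusion~\eqref{eq:net} has Lyapunov function $|x|^2$ and hence a unique invariant measure $\pi_J$.

\begin{corollary}[Steady state]\label{cor:ss}
Under Assumptions~\ref{as:J} and~\ref{as:phi}, if $X_0\sim\pi_J$, then $d(\mu_0^N,\mathcal A)\to0$ in probability. If moreover $\sup_y\E\,\phi'(y+G)^2<1$, then there is exactly one DMFT solution, it is stationary, and $\mu_0^N$ converges to its marginal.
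\end{corollary}

\subsection{Application to the absence of a glassy phase}

Let $\E_x$ denote expectation over the noise, with $J$ fixed and $X_0=x$.

\begin{theorem}[Loss of memory]\label{thm:mem}
Under Assumptions~\ref{as:J} and~\ref{as:phi}, suppose $\phi$ is odd. For every $R$ and every $t_N\to\infty$,
\[
\sup_{|x|_N\le R}\ \sup_{|w|_N\le1}\ \E_x\big|\ip{w}{\phi(X_{t_N})}_N\big|\to0\quad\text{in probability.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:mem}. Apply the theorem at a waiting time $s_N$, with $w$ proportional to $\phi(X_{s_N})$. Under Assumption~\ref{as:init} this gives
\[
\ip{\phi(X_{s_N})}{\phi(X_{s_N+t_N})}_N\to0\quad\text{in probability}
\]
for all $s_N\ge0$ and $t_N\to\infty$. There is thus no aging, and the Edwards--Anderson parameter of the steady state is zero. Likewise, no fixed point or cycle can retain a nonzero overlap with the activity, even if the network is started on it.

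\subsection{Convergence in discrete time}

The inexact Langevin algorithm of~\cite{YW22} with step size one is
\begin{equation}\label{eq:disc}
X_{t+1}=J\phi(X_t)+\sqrt2\,z_t,\qquad z_t\sim\N(0,I_N)\text{ i.i.d.}
\end{equation}
This is the network of~\cite{MSS92}. Its mean-field equation can be solved completely.

\begin{theorem}[Discrete time]\label{thm:disc}
Let Assumptions~\ref{as:J}--\ref{as:init} hold for~\eqref{eq:disc}. Suppose $\phi$ is odd and nondecreasing, and $\phi(x)/x$ is nonincreasing on $(0,\infty)$. Then $a=2+\E\,\phi(\sqrt a\,G)^2$ has a unique solution $a_*$. For every $q$ and all integers $t_N\to\infty$,
\[
\frac1N\sum_{i=1}^N\delta_{(X_{t_N+1,i},\dots,X_{t_N+q,i})}\to\N(0,a_*I_q)\quad\text{weakly, in probability.}
\]
The same limit holds for the stationary chain.
\end{theorem}
This covers $\phi(x)=(g/\sigma)\tanh(\sigma x)$ for all $g,\sigma>0$. The proof is in Appendix~\ref{app:disc}.

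\section{Conclusion and discussion}

We showed that a noisy random network obeys the DMFT equation on every diverging time scale, and that it has no glassy phase when the activation is odd. The proof rests on a change of measure whose cost does not grow with time, and whose cost vanishes when the initial state can be recovered from later inputs.

Several questions remain. At strong coupling in continuous time, we have not excluded solutions of~\eqref{eq:dmft} whose variance changes with time. Theorem~\ref{thm:dmft} reduces the identification of the steady state to this deterministic question. Our compactness arguments give no rates, and loss of memory is weaker than mixing in total variation. Finally, we use positive noise and independent Gaussian rows of $J$, so noiseless and partially symmetric networks are not covered.

\appendix

\section{Proof of Lemma~\ref{lem:com}}

The Gaussian average in~\eqref{eq:ann} is the computation behind the annealed large deviations of~\cite{BG95,MS02}. We add the readout $L$, which removes the $J$-dependent vector $a$ from the MGF.

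\begin{proof}
Let $\Lambda(\Sigma)=\log\int e^\psi d(\lambda\otimes\N(0,\Sigma))$. This is uniformly continuous on bounded sets of positive semidefinite matrices.

Replace the recursion by $y^j=Jf^j+\sigma w^j$, where the $w^j$ are new independent standard Gaussian vectors. W.h.p.\ this changes each $f^j$ and $y^j$ by at most $C\sigma$ in $|\cdot|_N$, with $C$ independent of $N$ and $\sigma$. It therefore suffices to prove~\eqref{eq:com} for each $\sigma>0$, with $Q^N$ replaced by $\Sigma=Q^N+\sigma^2I_n$. Note that $\Sigma$ is a function of $(U,z,y)$.

Fix $\theta\in(0,1)$. The matrix $\Sigma$ lies in a fixed compact set of positive definite matrices. So finitely many events
\[
E=\{(1-\theta)\Sigma_0\preceq\Sigma\preceq\Sigma_0\},
\]
with $\Sigma_0$ deterministic and independent of $N$, cover the probability space. Fix one of them.

Given $J$, $U=u$ and $z$, the density of $y$ is $\prod_j\N(y^j;Jf^j,\sigma^2I_N)$. Here each $f^j$ is a function of $(u,z,y)$ only. Averaging over the independent Gaussian rows of $J$ gives
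\begin{equation}\label{eq:ann}
\E_J\prod_{j=1}^n\N(y^j;Jf^j,\sigma^2I_N)=\prod_{i=1}^N\N(y_i;0,\Sigma)
\le(1-\theta)^{-nN/2}\prod_{i=1}^N\N(y_i;0,\Sigma_0)\quad\text{on }E .
\end{equation}

Let $\PP^\circ$ be the reference law under which $U\sim\N(a,\varepsilon^2I_N)$ given $(J,a)$, and everything else is generated as before. Put
\[
\Gamma=\sum_i\psi(z_i,y_i)-\frac N{2\varepsilon^2}\big(|U-L(y)|_N^2-|U-a|_N^2\big).
\]
At $U=u$ we have
\[
e^\Gamma\,\N(u;a,\varepsilon^2I_N)=e^{\sum_i\psi(z_i,y_i)}\,\N(u;L(y),\varepsilon^2I_N),
\]
and the right side does not involve $a$. We may thus integrate over $J$ using~\eqref{eq:ann}, then over $u$, and then over $(z,y)$. This gives the MGF bound
\[
\E^\circ\big[e^\Gamma\mathbf 1_E\big]\le(1-\theta)^{-nN/2}e^{N\Lambda(\Sigma_0)} .
\]
By Markov's inequality, the event
\[
E'=E\cap\big\{\Gamma/N>\Lambda(\Sigma_0)-\tfrac n2\log(1-\theta)+\kappa+\theta\big\}
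\]
has $\PP^\circ(E')\le e^{-(\kappa+\theta)N}$. The R\'enyi assumption and the Cauchy--Schwarz inequality give
\[
\PP\big(E',\ \|J\|\le3\big)\le\big(e^{\kappa N}\PP^\circ(E')\big)^{1/2}\le e^{-\theta N/2}.
\]
Sum over the finitely many events $E$. If $\theta$ is small enough, then $\Lambda(\Sigma_0)-\frac n2\log(1-\theta)+\theta\le\Lambda(\Sigma)+\eta$ on each of them, and~\eqref{eq:com} follows.
\end{proof}

On the event that $\|J\|\le3$ and $|U|_N$ is bounded, both sides of~\eqref{eq:com} are uniformly continuous in the $f^j$ for the norm $|\cdot|_N$. On a bounded time interval, the Euler scheme of step $h$ for~\eqref{eq:net} has error at most $C\sqrt h$ in $|\cdot|_N$ w.h.p., with $C$ independent of $N$. This scheme has the form required in the lemma. Hence~\eqref{eq:com} also holds when the $f^j$ are values of $\phi(X_t)$ along finitely many solutions started from $U$, and $z$ consists of increments of their driving noises. The same applies with $\phi$ replaced by $M_{v(t)}$ for a step function $v$, or with the noise switched off.

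\section{Proof of Lemma~\ref{lem:rig}}

The last step below, which bounds a propagator by summing its homogeneous components, follows the idea of Haagerup's inequality~\cite{Haa79}.

\begin{proof}
The kernel $\Psi_V-\Psi_0$ is an averaged conditional covariance, so $1\le V(t,t)\le1+b^2$. Let $h_n$ be the orthonormal Hermite polynomials. Define functions of $y_t$ by
\[
c_n(t)=V(t,t)^{-n/2}\,\E_G\big[\phi\big(y_t+V(t,t)^{1/2}G\big)h_n(G)\big].
\]
Mehler's formula gives
\[
(\Psi_A-\Psi_0)(t,u)=\sum_{n\ge1}\ip{c_n(t)}{c_n(u)}_{L^2}\,A(t,u)^n .
\]
Write $W(t,u)=\ip{\omega_t}{\omega_u}$ in a Hilbert space spanned by the $\omega_t$, and set
\[
q_t=\bigoplus_{n\ge1}c_n(t)\otimes\omega_t^{\otimes(n-1)},\qquad D(t,u)=\ip{q_t}{q_u},\qquad \cL A=\cK(DA).
\]
Then $\|q_t\|^2\le\sum_n\|c_n(t)\|^2V(t,t)^n\le b^2$. The map $\cL$ preserves $\preceq$ by the Schur product theorem.

Let $S=V-W\succeq0$. The binomial formula gives $V^n-W^n\succeq W^{n-1}S$. The hypotheses therefore imply
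\begin{equation}\label{eq:WS}
W=\cL W,\qquad S\succeq O+\cL S .
\end{equation}
Iterating the second relation gives $\sum_{n\ge0}(\cL^nO)(t,t)\le1+b^2$.

For $r\le t$, define
\[
\beta_0(r,t)=e^{-(t-r)},\qquad \beta_{n+1}(r,t)=\int_r^te^{-(t-u)}\,q_u\otimes\beta_n(r,u)\,du .
\]
By induction,
\[
\|\beta_n(t-\tau,t)\|\le e^{-\tau}\frac{(b\tau)^n}{n!},\qquad
(\cL^nO)(t,u)=2\int_{-\infty}^{t\wedge u}\ip{\beta_n(r,t)}{\beta_n(r,u)}\,dr .
\]
Fix $t$. The function $P(\tau)=\sum_n\|\beta_n(t-\tau,t)\|^2$ is then integrable on $(0,\infty)$, so $\liminf_{\tau\to\infty}\tau P(\tau)=0$.

The identity $W=\cL W$ says that $\omega_t\mapsto\int_{-\infty}^te^{-(t-u)}q_u\otimes\omega_u\,du$ extends to a linear isometry $I$. Since $I^*I$ is the identity,
\[
\omega_t=e^{-(t-r)}\omega_r+I^*\int_r^te^{-(t-u)}\,q_u\otimes\omega_u\,du .
\]
Substitute this equation into itself repeatedly. The $n$-th remainder is $O\big((b(t-r))^n/n!\big)$, so
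\[
\omega_t=\sum_{n\ge0}C_n\big(\beta_n(r,t)\otimes\omega_r\big),
\]
where $C_0=\mathrm{id}$ and $C_{n+1}=I^*(\mathrm{id}\otimes C_n)$ are contractions.

Take $r=t-\tau$. Apply Cauchy--Schwarz to the terms with $n\le2eb\tau$, and use $(b\tau)^n/n!\le2^{-n}$ for the others. This gives
\[
\|\omega_t\|\le\sqrt{1+b^2}\,\Big(\sqrt{(2eb\tau+1)P(\tau)}+e^{-\tau}\Big).
\]
The lower limit of the right side as $\tau\to\infty$ is zero. Hence $W=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dmft}}\label{app:main}

\subsection{The limiting neuron}\label{app:limit}

Shift time so that $t_N$ becomes $0$ and the network starts at $-t_N$. Let $\mathcal F_s$ be generated by $J$, the initial state and the noise up to time $s$. Let $B^1,B^2,\dots$ and $Z$ be further independent two-sided Brownian motions in $\R^N$. For integers $1\le k\le n$ and $\delta\in\{1,\frac12,\frac13,\dots\}$, put $I_k=[-k,-k+\delta]$. We suppress $\delta$ from the notation. For large $N$ we define the following objects.
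\begin{itemize}
\item The \emph{replica} $X^n$ equals $X$ up to time $-n$, and afterwards solves~\eqref{eq:net} driven by $B^n$.
\item The \emph{perturbed replica} $X^{n,k}$ is defined in the same way, except that it is driven by $Z$ during $I_k$. The same $Z$ is used for every $n$.
\item The vectors $p^n_t$ and $p^{n,k}_t$ are the averages of $\phi(X^n_t)$ and $\phi(X^{n,k}_t)$ over $B^n$. In particular $p^n_t=\E[\phi(X_t)\mid\mathcal F_{-n}]$.
\item The \emph{auxiliary trajectories} solve
\begin{equation}\label{eq:aux}
dA_t=\big(-A_t+JM_{v(t)}(A_t)\big)\,dt+\sqrt2\,\mathbf 1_{I_k}(t)\,dZ_t,\qquad A_{-k}=\alpha .
\end{equation}
Here $v\ge0$ is a step function with finitely many rational values and breakpoints. The vector $\alpha$ is a finite rational linear combination of the $X^n_{-k}$, truncated entrywise at an integer level. Thus $Z$ is independent of $(J,\alpha)$.
\end{itemize}
Write $X^\bullet$ for any of $X$, $X^n$, $X^{n,k}$. By~\eqref{eq:size}, $|X^\bullet_t|_N\le R'=R+3b+2$ w.h.p. We call $\phi(X_t^\bullet)$ and $M_{v(t)}(A_t)$ \emph{activities}.

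Let $\cV$ be the countable list of all these vectors at rational times, together with the Brownian increments over rational intervals and the image $Jf$ of each listed activity $f$. Each member has bounded $|\cdot|_N$ norm w.h.p. The empirical measure of the $N$ rows is therefore tight as a random measure on $\R^{\cV}$. Pass to a subsequence along which it converges in law to a random probability measure $\mu$.

Each member of $\cV$ becomes a random variable in $L^2(\mu)$, and we write $x^\bullet_t$ for the variable corresponding to $X^\bullet_t$. From now on $\|\cdot\|$ and $\ip\cdot\cdot$ refer to $L^2(\mu)$, and $\rightharpoonup$ denotes weak convergence in this space. Since $|X_t-X_u|_N\le C|t-u|^{1/2}$ w.h.p., rational times suffice. So it is enough to show that, for almost every $\mu$, the process $x$ is a DMFT solution under $\mu$.

\paragraph{The limiting equations.}
Second moments are lower semicontinuous in $\mu$, and they are continuous for entrywise bounded vectors. Hence $f\mapsto Jf$ induces a linear operator $\cJ$ of norm at most $3$ on the closed span of the activities in $L^2(\mu)$. Extend it by zero on the orthogonal complement.

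By the law of large numbers, $B$, the $B^n$ and $Z$ become independent scalar Brownian motions under $\mu$. The integral forms of~\eqref{eq:net} and~\eqref{eq:aux} pass to the limit through Riemann sums, with $\cJ$ in place of $J$. As $\|x_t^\bullet\|\le R'$ for all $t$, we obtain
\begin{equation}\label{eq:lim}
x^\bullet_t=o^\bullet_t+\cJ\big(K\phi(x^\bullet)\big)_t,\qquad t\in\R .
\end{equation}
Here $o^\bullet$ is the Ornstein--Uhlenbeck process with covariance $O$ driven by the noise of $x^\bullet$. In particular, the curves $x^\bullet$ and $\phi(x^\bullet)$ are uniformly $\frac12$-H\"older in $L^2(\mu)$.

\paragraph{Consequences of concentration.}
Consider an inner product $\ip\cdot\cdot_N$ of two of the vectors $\phi(X^\bullet_t)$, $p^n_t$, $p^{n,k}_t$, or the empirical average of a bounded Lipschitz function of finitely many $X^\bullet_t$. Condition on $\mathcal F_{-n_0}$, where $n_0$ is at least every replica index involved. When $\|J\|\le3$, Gr\"onwall's lemma shows that this quantity is $O(N^{-1/2})$-Lipschitz in the remaining noise, for the Cameron--Martin norm. By the Gaussian Poincar\'e inequality, its conditional variance is $O(1/N)$. Linear relations between the conditional means therefore hold exactly under $\mu$. Almost surely, for all rational $t$:
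\begin{enumerate}
\item[(a)] Each $x^n$ has the same finite-dimensional laws as $x$.
\item[(b)] $\ip{p^n_t}{p^{n'}_t}=\|p^{n'}_t\|^2$ for $n\le n'$, by the tower property.
\item[(c)] The vectors $\phi(x^n_t)-p^n_t$ are orthogonal for different $n$. For fixed $k$, so are the vectors $\phi(x^{n,k}_t)-p^{n,k}_t$. Indeed, the $n$-th vector averages to zero over $B^n$, and the others do not involve $B^n$.
\item[(d)] $\sum_{k\le n}\|p^{n,k}_t-p^n_t\|^2\le b^2$. Indeed, given $\mathcal F_{-n}$, the $k$-th difference has the law of the conditional expectation of $\phi(X^n_t)-p^n_t$ given the increments of $B^n$ on $I_k$. These blocks of increments are independent, so Bessel's inequality applies.
\end{enumerate}

\subsection{Weakly vanishing activities produce independent Gaussian inputs}

Let $\mathcal B\subset L^2(\mu)$ be the closed span of the Brownian increments, and let $\mathcal H$ be the closed span of the $\phi(x^\bullet_t)$. On the external direct sum $\mathcal B\oplus\mathcal H$, define $\cW(o,f)=o+\cJ f$.

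\begin{lemma}\label{lem:mix}
For almost every $\mu$ the following holds. Suppose $w^j_n\rightharpoon\!\!\!\up w^j$ in $\mathcal B\oplus\mathcal H$ for $j=1,\dots,l$, and $\ip{w^i_n-w^i}{w^j_n-w^j}\to S_{ij}$. Then for every random vector $Y$ on $(\R^{\cV},\mu)$,
\[
\big(Y,(\cW w^j_n)_j\big)\to\big(Y,(\cW w^j+\zeta^j)_j\big)\quad\text{in law},
\]
where $\zeta\sim\N(0,S)$ is independent of all variables on $(\R^{\cV},\mu)$.
\end{lemma}

\begin{proof}
Take finitely many activities $f^j=\phi(X^\bullet_t)$ and Brownian increments $z$ from $\cV$. Choose $n_0$ larger than all replica indices involved, with $-n_0$ earlier than all times involved. Apply Lemma~\ref{lem:com} with
\[
U=X_{-n_0},\quad a=e^{-1}X_{-n_0-1},\quad \varepsilon^2=1-e^{-2},\quad \kappa=5b^2,\quad L=0,
\]
as allowed by~\eqref{eq:gir}. Pass to the limit and take the supremum over $\psi$. By the Donsker--Varadhan formula, almost surely
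\begin{equation}\label{eq:budget}
H_{\lambda\otimes\N(0,(\ip{f^i}{f^j}))}\big(\Law_\mu(z,(\cJ f^j)_j)\big)\le5b^2+R'^2 .
\end{equation}
The bound is the same for every finite family.

Build an orthonormal basis $(e_j)$ of $\mathcal B\oplus\mathcal H$ by applying Gram--Schmidt to these increments and activities. By~\eqref{eq:budget} and data processing, every finite marginal of $(\cW e_j)_j$ is within KL divergence $5b^2+R'^2$ of the standard Gaussian. So the law of the whole sequence is absolutely continuous with respect to $\gamma_\infty=\N(0,1)^{\otimes\mathbb N}$. For each $w$, the series $\sum_j\ip{w}{e_j}\cW e_j$ therefore converges almost surely, and its sum is $\cW w$.

The rest is R\'enyi's argument that mixing is preserved under an absolutely continuous change of measure~\cite{Ren58}. By adding the $\cW w^j$ to $Y$, we may assume $w^j=0$. For bounded continuous $h$ and $\chi$,
\[
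\E_\mu\big[h(Y)\chi\big((\cW w^j_n)_j\big)\big]=\int\varrho(s)\,\chi\Big(\Big(\sum_i\ip{w^j_n}{e_i}s_i\Big)_j\Big)\,\gamma_\infty(ds),
\]
where $\varrho\in L^1(\gamma_\infty)$ does not depend on $n$ and has integral $\E_\mu h(Y)$. If $\varrho$ depends on finitely many coordinates, the right side tends to $\E\chi(\zeta)\int\varrho\,d\gamma_\infty$, because those coordinates of $w_n^j$ tend to zero. Such functions are dense in $L^1(\gamma_\infty)$, so the same limit holds in general.
\end{proof}

Fix $\mu$ for which all the almost sure statements in this appendix hold. There are countably many of them. By (b), $p^n_t$ converges in norm to some $m_t$. By (c), $\phi(x^n_t)\rightharpoonup m_t$. The H\"older bound extends this weak convergence to all real $t$. Put
\[
\bar x_t=\cJ(Km)_t,\qquad Q(t,u)=\ip{\phi(x_t)}{\phi(x_u)},\qquad \bar Q(t,u)=\ip{m_t}{m_u},\qquad S=O+\cK(Q-\bar Q).
\]
We have $o^n_t\rightharpoonup0$, and $\phi(x^n)$ has Gram kernel $Q$ by (a). Apply Lemma~\ref{lem:mix} to~\eqref{eq:lim} for $x^n$, and use (a) again. If $\zeta,\zeta'$ are centered Gaussian processes with covariance $S$, independent of each other and of $\bar x$, then
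\begin{gather}
x\overset{\text{law}}=\bar x+\zeta,\qquad m_t=M_{S(t,t)}(\bar x_t),\label{eq:dec}\\
Q(t,u)=\E\,\phi(\bar x_t+\zeta_t)\phi(\bar x_u+\zeta_u),\qquad
\bar Q(t,u)=\E\,\phi(\bar x_t+\zeta_t)\phi(\bar x_u+\zeta'_u).\label{eq:QQ}
\end{gather}
The formula for $m_t$ follows by testing $\phi(x^n_t)$ against an arbitrary bounded $Y$.

\subsection{The remembered part recurs}

\begin{lemma}\label{lem:rec}
There are integers $k_j\to\infty$ such that $\bar x_{-k_j}$ converges in the norm of $L^2(\mu)$.
\end{lemma}

\begin{proof}
By boundedness and equicontinuity, we can choose $k_j\to\infty$ such that, for all $t,u$,
\[
m_{t-k_j}\rightharpoonup m^\circ_t,\qquad Q(t-k_j,u-k_j)\to Q^\infty(t,u),\qquad \bar Q(t-k_j,u-k_j)\to\bar Q^\infty(t,u).
\]
Let $Q^\circ$ be the Gram kernel of $m^\circ$. Weak limits decrease Gram kernels, so $Q^\circ\preceq\bar Q^\infty\preceq Q^\infty$. Set
\[
y=\cJ Km^\circ,\qquad W=\cK(\bar Q^\infty-Q^\circ),\qquad V=O+\cK(Q^\infty-Q^\circ).
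\]
By Lemma~\ref{lem:mix}, $\bar x_{\cdot-k_j}$ converges in law, jointly with any fixed variables, to $y$ plus an independent Gaussian process of covariance $W$. The shifts of $S$ converge to $V-W$.

Passing to the limit in~\eqref{eq:dec} gives $m^\circ_t=M_{V(t,t)}(y_t)$. In the notation of Lemma~\ref{lem:rig}, this means $Q^\circ=\Psi_0$. Passing to the limit in~\eqref{eq:QQ} gives $Q^\infty=\Psi_V$ and $\bar Q^\infty=\Psi_W$. Lemma~\ref{lem:rig} now yields $W=0$. Finally,
\[
\|\bar x_{-k_j}-y_0\|^2\le9\,\|(Km)_{-k_j}-(Km^\circ)_0\|^2\to9\,W(0,0)=0 .\qedhere
\]
\end{proof}

\subsection{The remembered part is Gaussian}

\begin{lemma}\label{lem:gauss}
Under $\mu$, the process $(\cJ m_t)_{t\in\R}$ is centered Gaussian with covariance $\bar Q$.
\end{lemma}

\begin{proof}
For $f=(f^1,\dots,f^l)\in L^2(\mu)^l$, let $\mathsf D(f)$ be the KL divergence of $\Law_\mu((\cJ f^j)_j)$ from $\N(0,(\ip{f^i}{f^j})_{ij})$. This is lower semicontinuous for the norm of $L^2(\mu)^l$. It suffices to show that $\mathsf D(m_{t_1},\dots,m_{t_l})=0$ for rational $t_1,\dots,t_l$. Fix these times and fix $\delta$.

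\emph{Step 1: the perturbed remembered part.}
Pass to a subsequence of $n$ along which, for all $k$ and $t$, $\phi(x^{n,k}_t)$ converges weakly to some $m^k_t$ and the Gram kernels of $\phi(x^{n,k})$ converge. Only the part of $o^{n,k}$ driven by $Z$ survives in the weak limit. So $x^{n,k}_t$ converges weakly to
\[
\bar x^k_t=\cJ(Km^k)_t+\sqrt2\int_{I_k\cap(-\infty,t]}e^{-(t-u)}\,dZ_u .
\]
As in~\eqref{eq:dec}, Lemma~\ref{lem:mix} gives $m^k_t=M_{v_k(t)}(\bar x^k_t)$ for a continuous function $v_k\ge0$. Also $m^k_t=m_t$ for $t\le-k$. Hence $\bar x^k$ solves~\eqref{eq:aux} in $L^2(\mu)$, with $(J,v,\alpha)$ replaced by $(\cJ,v_k,\bar x_{-k})$.

\emph{Step 2: the perturbation dies out.}
By (c), $m^k_t-m_t$ is the weak limit of $p^{n,k}_t-p^n_t$ for rational $t$. By (d) and Fatou's lemma, $\sum_k\|m^k_t-m_t\|^2\le b^2$. Together with the H\"older bound, this gives
\begin{equation}\label{eq:die}
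\|m^k_t-m_t\|\to0\quad\text{as }k\to\infty,\text{ for every }t\in\R .
\end{equation}

\emph{Step 3: the starting point can be read off.}
Let $d_k$ be the distance from $\bar x_{-k}$ to the closed span of $\{\cJ m^k_t:t\ge-k+\delta\}$. Take $k_j$ from Lemma~\ref{lem:rec}. For fixed $i$, \eqref{eq:die} and dominated convergence give
\[
\int_{-k+\delta}^{-k_i}e^{k_i+u}\,\cJ m^k_u\,du\to\bar x_{-k_i}\quad\text{as }k\to\infty .
\]
So $\limsup_jd_{k_j}\le\lim_j\|\bar x_{-k_j}-\bar x_{-k_i}\|$. Letting $i\to\infty$ shows that $d_{k_j}\to0$.

\emph{Step 4: the second change of measure.}
Take $k$ so large that $t_1,\dots,t_l\ge-k+\delta$. Consider an auxiliary trajectory $A$ at finite $N$, and write $f_t=M_{v(t)}(A_t)$. It receives no noise after time $-k+\delta$. Apply Lemma~\ref{lem:com}, without $z$, to its activities after that time, with
\[
U=A_{-k+\delta},\qquad a=e^{-\delta}\alpha,\qquad\varepsilon^2=1-e^{-2\delta},\qquad\kappa=5b^2\delta .
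\]
This is allowed by~\eqref{eq:gir}, since $Z$ is independent of $(J,\alpha)$. Let $\psi$ be a function of $Jf_{t_1},\dots,Jf_{t_l}$. Let $L$ be a truncated rational linear combination of finitely many $Jf_t$, with rational $t\ge-k+\delta$.

By~\eqref{eq:size} and the triangle inequality, the right side of~\eqref{eq:com} is w.h.p.\ at most
\[
5b^2\delta+\Phi\big(|a-L(y)|_N\big)+\eta,\qquad\text{where }\Phi(s)=\frac{s^2+2(3b+2)s}{2\varepsilon^2}.
\]
Both $a$ and $L(y)$ are entrywise bounded, so this bound passes to $\mu$. Take the supremum over $\psi$ and remove the truncation in $L$. For every finite set of rational times $u_i\ge-k+\delta$ and all real $c_i$, we get
\begin{equation}\label{eq:second}
\mathsf D(f_{t_1},\dots,f_{t_l})\le5b^2\delta+\Phi\Big(\Big\|e^{-\delta}\alpha-\sum_ic_i\cJ f_{u_i}\Big\|\Big).
\end{equation}
Almost surely, this holds for all the countably many auxiliary trajectories at once. We may therefore choose $\alpha$ and $v$ depending on $\mu$.

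The vector $\bar x_{-k}$ is the weak limit of $x^n_{-k}$. It thus lies in their closed span, and is a norm limit of admissible $\alpha$. The function $v_k$ is a limit of admissible $v$, uniformly on bounded intervals. Moreover $\|\cJ\|\le3$ and
\[
|M_v(x)-M_{v'}(x')|\le\ell\,|x-x'|+\ell\,|\sqrt v-\sqrt{v'}| .
\]
By Step~1 and Gr\"onwall's lemma in $L^2(\mu)$, the corresponding $f_t$ converge in norm to $m^k_t$. Pass to this limit in~\eqref{eq:second}, and then optimize over the $u_i$ and $c_i$. This gives
\[
\mathsf D(m^k_{t_1},\dots,m^k_{t_l})\le5b^2\delta+\Phi(d_k).
\]
Let $k=k_j\to\infty$. By Steps 2 and 3, $\mathsf D(m_{t_1},\dots,m_{t_l})\le5b^2\delta$. The left side does not depend on $\delta$, so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dmft}]
By Lemma~\ref{lem:gauss}, $\bar x=K\cJ m$ is centered Gaussian with covariance $\cK\bar Q$. By~\eqref{eq:dec}, $x$ is centered Gaussian with covariance $\cK\bar Q+S=O+\cK Q$. Since $Q(t,u)=\E_\mu\,\phi(x_t)\phi(x_u)$, the process $x$ is a DMFT solution. Thus every subsequence has a further subsequence along which $d(\mu^N_{t_N},\mathcal A)$ tends to zero in law.
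\end{proof}

\section{Proof of Theorem~\ref{thm:mem} and Corollary~\ref{cor:ss}}\label{app:mem}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
The expectation is continuous in $(x,w)$. So we can choose $x$ and $w$ as measurable functions of $J$ that attain the supremum up to $1/N$. Run Appendix~\ref{app:main} from this initial state, with the same shift of time.

Apply Lemma~\ref{lem:rig} with $y=0$, $V=O+\cK Q$ and $W=\cK\bar Q$. Since $\bar x$ is Gaussian with covariance $W$, \eqref{eq:QQ} says that $\Psi_V=Q$ and $\Psi_W=\bar Q$. Since $\phi$ is odd, $\Psi_0=0$. The lemma gives $W=0$, and hence $\bar Q=\Psi_0=0$. Thus $\|p^n_0\|\to\|m_0\|=0$ almost surely.

Given $\mathcal F_{-n}$, the variable $\ip{w}{\phi(X_0)}_N$ has mean $\ip{w}{p^n_0}_N$. When $\|J\|\le3$, it has variance $O(1/N)$, as in Appendix~\ref{app:limit}. Along the subsequence defining $\mu$, we therefore have
\[
\limsup_N\E\big|\ip{w}{\phi(X_0)}_N\big|\le\lim_N\E\,|p^n_0|_N=\E\,\|p^n_0\| .
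\]
The right side tends to zero as $n\to\infty$ by bounded convergence. Every subsequence has a further subsequence of this kind, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ss}]
Letting $t\to\infty$ in~\eqref{eq:size} shows that $X_0\sim\pi_J$ satisfies Assumption~\ref{as:init}. The first claim then follows from Theorem~\ref{thm:dmft} and stationarity.

Suppose $\Theta=\sup_y\E\,\phi'(y+G)^2<1$. Then $\E(\phi(y+G)-\phi(y'+G))^2\le\Theta(y-y')^2$ for all $y,y'$. Any two DMFT solutions can be coupled as $\xi^i=o+Kh^i$, $i=1,2$, where $o$ has covariance $O$ and $(h^1,h^2)$ is a centered Gaussian pair independent of $o$. Replace $(h^1,h^2)$ by the Gaussian pair with covariances $\E\,\phi(\xi^i_t)\phi(\xi^j_u)$. By~\eqref{eq:dmft}, this preserves the law of each $\xi^i$. It multiplies $\sup_t\E(\xi^1_t-\xi^2_t)^2$ by at most $\Theta$. Iterating shows that the two laws coincide.

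A solution exists by Appendix~\ref{app:main}. Its time shifts are also solutions, so it is stationary.
\end{proof}

\section{Proof of Theorem~\ref{thm:disc}}\label{app:disc}

\begin{proof}
Let time run over the integers, replace Brownian increments by the noise vectors, and set
\[
(Km)_t=m_{t-1},\qquad(\cK Q)(t,u)=Q(t-1,u-1),\qquad O(t,u)=2\cdot\mathbf 1_{t=u}.
\]
With these conventions~\eqref{eq:lim} still holds, and no Euler approximation is needed. The proof in Appendix~\ref{app:main} changes in three places.

\begin{enumerate}
\item In Lemma~\ref{lem:mix}, take $a=J\phi(X_{-n_0-1})$, $\varepsilon^2=2$ and $\kappa=0$.

\item Lemma~\ref{lem:rig} follows directly from~\eqref{eq:WS}. Write $W_t,S_t,D_t$ for diagonal values. Then $W_{t+1}=D_tW_t$ and $2+D_tS_t\le S_{t+1}\le2+b^2$, so
\[
\frac{W_{t+1}}{S_{t+1}}\le\frac{b^2}{2+b^2}\cdot\frac{W_t}{S_t}.
\]
The ratio $W_t/S_t$ is bounded on $\mathbb Z$, so it vanishes.

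\item For $k<n$, the replica $X^{n,k}$ uses a common Gaussian vector $Z_k$ in the step that produces time $-k$. In Lemma~\ref{lem:gauss} we then have
\[
\bar x^k_{-k}=\bar x_{-k}+\sqrt2\,Z_k,\qquad \bar x^k_{t+1}=\cJ M_{v_k(t)}(\bar x^k_t)\quad(t\ge-k).
\]
The auxiliary trajectory starts from $U=\alpha+\sqrt2\,Z_k$, so Step~4 applies with $a=\alpha$, $\varepsilon^2=2$ and $\kappa=0$. In Step~3 the span is over $t\ge-k$, and the readout is $\cJ m^k_{-k_i-1}\to\bar x_{-k_i}$.
\end{enumerate}
Every limit is therefore a centered Gaussian process on $\mathbb Z$ whose covariance satisfies $V=O+\cK Q$.

Its variance obeys $V(t+1,t+1)=T(V(t,t))$, where $T(a)=2+\E\,\phi(\sqrt a\,G)^2$. For $\lambda\ge1$, the hypotheses on $\phi$ give
\[
T(a)\le T(\lambda a)\le2+\lambda\,(T(a)-2).
\]
Hence $\log a\mapsto\log T(a)$ is Lipschitz with constant $b^2/(2+b^2)<1$. So $T$ has a unique fixed point $a_*$, and its only two-sided orbit in $[2,2+b^2]$ is the constant one. Thus $V(t,t)=a_*$ for all $t$.

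For $t\ne u$, Mehler's formula and the oddness of $\phi$ give
\[
|V(t+1,u+1)|\le\frac{a_*-2}{a_*}\,|V(t,u)| .
\]
Since $V$ is bounded, $V(t,u)=0$. This identifies the limit as $\N(0,a_*I_q)$.

Finally, an invariant law of~\eqref{eq:disc} satisfies $|X_0|_N\le3b+2$ w.h.p. So the result applies to the stationary chain.
\end{proof}

\end{document}
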